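\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\oY}{\overline{Y}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\toDist}{\overset{\mathcal{D}}{\longrightarrow}}

\title{The Slowest Sampling Frequency for Efficient Volatility Estimation\\ in L\'evy Models with Smoothly Tempered Jumps}
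\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient estimators of volatility under an unknown jump law of unbounded variation have so far required the time $h$ between observations to decay like a power of the sample size $n$. We determine how slowly one can actually sample. We consider L\'evy processes whose jump magnitudes have intensity $q(x)x^{-1-Y}$, where the index $Y\in(1,2)$ is unknown and bounded away from $2$, and the unknown bounded function $q$ has an expansion of Gevrey order $\gamma\ge0$ at the origin, with positive leading term. The critical spacing is
\[
h^*_n=(\log\log n)^3/(\log n)^{2+2\gamma}.
\]
For $1/n\le h\le c\,h_n^*$, a new debiased estimator, which uses neither $Y$ nor $\gamma$, is rate- and variance-efficient. For $Ch_n^*\le h\le1$, no estimator is uniformly $\sqrt n$-consistent, even if $Y$ is known. On the latter range we also find the minimax rate, up to constants in the exponent. In particular, at a fixed sampling frequency the rate is $n^{-1/2+o(1)}$ if and only if $\gamma<1/2$. This case includes the CGMY model and its mixtures over a bounded set of tempering rates.
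\end{abstract}

\section{Introduction}

Separating the continuous fluctuations of a process from its jumps is a basic problem of statistical inference for stochastic processes. In its simplest form, one observes a L\'evy process
\[
X_t=\sigma W_t+J_t,\qquad t\ge0,
\]
at the times $h,2h,\dots,nh$, and wishes to estimate $\sigma^2$ without knowing the law of the pure-jump part $J$. When there are no jumps, the realized variance has asymptotic variance $2\sigma^4/n$. An estimator that matches this benchmark in the presence of jumps is called rate- and variance-efficient. For jumps of index less than one and $h=1/n$, the truncated realized quadratic variation (TRQV) of Mancini \cite{Mancini} is efficient.

Jumps of unbounded variation are harder to remove. Jacod and Reiss \cite{JR} showed that a bound on the jump activity alone does not allow the rate $\sqrt n$. Efficiency can be recovered if the small jumps resemble those of a $Y$-stable process. Jacod and Todorov \cite{JT14,JT16} obtained it for It\^o semimartingales with symmetric small jumps or with $Y<3/2$, by debiasing an estimator based on the empirical characteristic function. Mies \cite{Mies} treated L\'evy processes with any $Y<2$ by a method of moments. Amorino and Gloter \cite{AG} cancelled the leading bias of a smoothed TRQV with a kernel that has one vanishing moment. Boniece, Figueroa-L\'opez and Han \cite{BFH22}, whose paper is our starting point, considered stable L\'evy densities multiplied by an unknown function $q$ with a first-order expansion at zero. They removed two bias terms from the TRQV by comparing thresholds, and proved efficiency for $Y<8/5$. They extended this result to semimartingales in \cite{BFH24}.

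In all of these works the horizon $nh$ is fixed. In applications, however, microstructure noise limits the sampling frequency, and a larger sample can be obtained only by observing for longer. The statistical error then decreases, while the bias caused by small jumps does not. Growing horizons are allowed by A\"it-Sahalia and Jacod \cite{AJ}, and Cheng \cite{Cheng} recently carried the two-step correction over to ergodic switching diffusions, under conditions that include $Y<8/5$ and $nh^2\to0$. To our knowledge, every available efficiency result for a nonparametric jump law of unbounded variation requires $h\le n^{-a}$ for some $a>0$. At the other extreme, when $h$ is fixed, the optimal rates over classes of finite smoothness are only logarithmic (see \cite{BR06,BR15}).

In this paper we ask how high the frequency has to be. Under the first-order assumption of \cite{BFH22}, the critical spacing is $n^{-1/2}$, up to a logarithm (Proposition \ref{prop:first}). Many tempering functions in use have expansions of every order, and for these the answer is very different. Suppose that the $k$-th Taylor remainder of $q$ at zero is at most $A^{k+1}(k!)^{\gamma-1}x^k$ for every $k$. Exponential tempering has $\gamma=0$, Gaussian tempering has $\gamma=1/2$, and any bounded $q$ that is analytic at the origin has $\gamma=1$. Write $L=\log n$ and $h_n^*=(\log L)^3/L^{2+2\gamma}$. For the classes defined in Section \ref{sec:setting} and $1/n\le h\le1$, Theorems \ref{thm:frontier} and \ref{thm:rates} give the following picture.

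\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Spacing & Minimax error for $\sigma^2$\\
\hline
$h\le c\,h_n^*$ & $n^{-1/2}$, with the efficient variance $2\sigma^4$\\
$Ch_n^*\le h\le L^{1-2\gamma}$ & $n^{-1/2}\exp\{\Theta((hL^{2+2\gamma})^{1/3})\}$\\
$h\ge L^{1-2\gamma}$ (only if $\gamma\ge1/2$) & $\exp\{-\Theta((L/h)^{1/(2\gamma)})\}$\\
\hline
\end{tabular}
\end{center}

\noindent Here $\Theta(a)$ denotes a quantity between two positive constant multiples of $a$. The frequency needed for efficiency is therefore a power of $\log n$, and it is determined up to a constant factor. The results cover every $Y\in(1,2)$ and need no symmetry.

The reason for this threshold is as follows. A smooth truncation with kernel $g$ at level $\eps$ has bias
\begin{equation}\label{eq:heur}
\int_0^\infty g(x/\eps)\,x^{1-Y}q(x)\,dx\ \approx\ \sum_{j}a_j\,\eps^{2-Y+j}\int_0^\infty g(x)\,x^{1-Y+j}dx,
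\end{equation}
where the $a_j$ are the Taylor coefficients of $q$. If $\eps$ is only logarithmically small, no fixed number of debiasing steps brings this below $n^{-1/2}$. We cancel about $K\asymp\log n$ terms at once, by means of a kernel with that many vanishing moments. The main difficulty is to do so without inflating the variance. Our kernel is bounded independently of $K$, and the moments are cancelled by a long oscillating tail of small amplitude. If the kernel is built for a wrong index $y$, all the moments in \eqref{eq:heur} contain the same factor $1/\Gamma(Y-y)$. One comparison of two thresholds is then enough to deal with the unknown index.

In the other direction, a polynomial of degree $K$ times $e^{-\lambda x}$ can imitate a point mass at the origin down to the scale $1/(K\lambda)$. The Gevrey condition admits such perturbations with $K\asymp\log n$ and $\lambda\asymp K^\gamma$. They are mistaken for additional Brownian variance once $\sqrt h$ is well above $(\log n)^{-1-\gamma}$. The factor $(\log\log n)^3$ appears because the jumps add less noise than the Brownian part, by a power of $h$, and the estimator can use this margin.

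Several ingredients come from earlier work. Estimating $\sigma^2$ by a weighted integral of the empirical characteristic exponent is the spectral method of Belomestny and Reiss \cite{BR06,BR15}. Our moment conditions extend the one in \cite{AG}, and the comparison of thresholds follows \cite{JT14,BFH22}. One of our two lower bounds uses the frequency-matching argument of \cite{JR}. The constructions also use two classical polynomials, the maximally flat polynomial of filter design (see \cite[Chapter 6]{Daubechies}) and a Jackson-type kernel.

Section \ref{sec:setting} describes the model. Section \ref{sec:main} defines the estimator and states the results, and Section \ref{sec:examples} gives examples. All proofs are in the three appendices.

\section{Setting and background}\label{sec:setting}

Let $X=\sigma W+J$, where $W$ is a Wiener process and $J$ is an independent L\'evy process with triplet $(b,0,\nu)$. We observe the increments $\Delta_iX=X_{ih}-X_{(i-1)h}$, $i=1,\dots,n$, and assume throughout that
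\[
1/n\le h=h_n\le 1 .
\]
Fix $A\ge2$ and $\oY\in(1,2)$. The drift $b$ and the signs of the jumps are unrestricted. We assume that the image of $\nu$ under $x\mapsto|x|$ is $q(x)x^{-1-Y}dx$ on $(0,\infty)$, with $q$ Borel and
\begin{equation}\label{eq:basic}
0\le\sigma^2\le A,\qquad 1<Y\le\oY,\qquad 0\le q\le A .
\end{equation}
We consider two conditions on $q$.

\begin{assumption}[First-order expansion]\label{ass:first}
There are $a_0\in[1/A,A]$ and $a_1\in[-A,A]$ such that
\[
\int_0^1|q(x)-a_0-a_1x|\,x^{-1-Y}dx\le A .
\]
\end{assumption}

\begin{assumption}[Expansion of Gevrey order $\gamma\ge0$]\label{ass:gevrey}
There are real numbers $a_0\ge1/A$ and $a_1,a_2,\dots$ such that
\begin{equation}\label{eq:gevrey}
\Big|q(x)-\sum_{j<k}a_jx^j\Big|\le A^{k+1}(k!)^{\gamma-1}x^k\qquad\text{for all }k\ge0\text{ and }x>0 .
\end{equation}
\end{assumption}

Let $\cP_*$ and $\cP_\gamma$ be the sets of laws that satisfy \eqref{eq:basic} together with Assumption \ref{ass:first} and Assumption \ref{ass:gevrey}, respectively. Every model of \cite[Section 2]{BFH22} lies in $\cP_*$ for suitable $A$ and $\oY$. Letting $x\to0$ in \eqref{eq:gevrey} gives $|a_j|\le A^{j+1}(j!)^{\gamma-1}$. By Taylor's theorem, \eqref{eq:gevrey} holds whenever
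\begin{equation}\label{eq:deriv}
\sup_{x\ge0}|q^{(j)}(x)|\le A^{j+1}(j!)^\gamma\qquad\text{for all }j\ge0 .
\end{equation}

The minimax error over a class $\cP$ is
\[
r_n(h,\cP):=\inf\Big\{\delta>0:\ \sup_{\bP\in\cP}\bP\big(|T_n-\sigma^2|>\delta\big)\le\tfrac14\ \text{ for some estimator }T_n\Big\}.
\]
Our benchmark is the realized variance of the unobserved Brownian part,
\[
C_n^{c}:=\frac{\sigma^2}{nh}\sum_{i=1}^n(\Delta_iW)^2,\qquad \sqrt n\,(C_n^c-\sigma^2)\toDist\cN(0,2\sigma^4).
\]

We use three classical facts. The first is the two-point bound (see \cite[Chapter 2]{Tsybakov}). If the values of $\sigma^2$ under two members of $\cP$ differ by $\delta$, and the two laws of the sample are within total variation distance $1/4$, then $r_n(h,\cP)\ge\delta/2$. Second, the density $s_h$ at time $h$ of a symmetric $Y$-stable process satisfies (see \cite[Section 14]{Sato})
\begin{equation}\label{eq:stable}
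s_h(x)\asymp h\,(h^{1/Y}+|x|)^{-1-Y}.
\end{equation}
Third, by an identity of P\'olya and Szeg\H{o} \cite{PS}, for $1<Y<2$,
\begin{equation}\label{eq:PS}
\int_{-1}^1|u-v|^{Y-2}(1-v^2)^{(1-Y)/2}dv=\frac{\pi}{\cos(\pi(2-Y)/2)},\qquad |u|<1 .
\end{equation}

We write $L=\log n$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $A$, $\oY$ and $\gamma$, unless stated otherwise.

\section{Main results}\label{sec:main}

We first construct the truncation kernel. It depends on two integers $m\ge8$ and $\ell\ge1$, and we set $K=m\ell$. The integer $m$ governs the flatness of the kernel at zero, and $K$ governs the number of vanishing moments. For $s\in\mathbb{C}\setminus[-i,i]$, let $\rho(s)=(1+s^{-2})^{1/2}$ be the principal branch, and put
\begin{equation}\label{eq:EI}
E(s):=\frac{2}{1+\rho(s)}\Big(\frac{\ell+1}{\ell+\rho(s)}\Big)^{\ell},\qquad
I(t):=\sum_{k=m}^{2m-1}\binom{2m-1}{k}t^k(1-t)^{2m-1-k}.
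\end{equation}
The function $G:=I\circ E$ is even and holomorphic at infinity, so $G(s)=\sum_{j\ge0}d_js^{-2j}$ for $|s|>1$. Let $\tau\in[1/2,1]$ be the random variable
\[
\tau:=\frac12+\frac1{20}\sum_{i=1}^5U_i+\frac1{4K}\sum_{i=6}^{K+5}U_i,
\]
where the $U_i$ are independent and uniform on $[0,1]$. It serves only to define deterministic averages. For a trial index $y\in[1,\oY]$, define the kernel and its weight function by
\begin{equation}\label{eq:kernel}
g_y(x):=\sum_{j\ge0}d_j\,\bE(\tau^{2j})\,\frac{\Gamma(2-y)}{\Gamma(2-y+2j)}\,x^{2j},\qquad
w_y(u):=-\frac1\pi\int_\bR x^2g_y(x)\cos(ux)\,dx .
\end{equation}

Next, let
\[
\Psi(u):=\frac{\sigma^2u^2}{2}+\int(1-\cos ux)\,\nu(dx),\qquad
\wh\Psi_n(u):=-\frac1h\log\bigg(\Big|\frac1n\sum_{j=1}^ne^{iu\Delta_jX}\Big|\vee\frac1n\bigg).
\]
For a threshold $\eps>0$, set
\[
\wh C_n(\eps,y):=\eps^2\int_0^1w_y(u)\,\wh\Psi_n(u/\eps)\,du .
\]
By Lemma \ref{lem:kernel}(b) and Fubini's theorem, replacing $\wh\Psi_n$ by $\Psi$ in this formula gives $\sigma^2+B(\eps,y)$, where
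\[
B(\eps,y):=\int x^2g_y(x/\eps)\,\nu(dx)=\int_0^\infty g_y(x/\eps)\,x^{1-Y}q(x)\,dx .
\]
Thus $\wh C_n(\eps,y)$ is an analogue of the TRQV in which the truncation acts on the jumps themselves. We select the index at which two thresholds agree best:
\begin{equation}\label{eq:estimator}
\wh Y_n:=\operatorname*{arg\,min}_{y\in[1,\oY]}\big|\wh C_n(2\eps,y)-\wh C_n(\eps,y)\big|,\qquad
\wt C_n:=\wh C_n(\eps,\wh Y_n).
\end{equation}
The criterion is continuous in $y$, and we take its smallest minimizer. The following nonasymptotic inequality is the source of all our upper bounds over $\cP_\gamma$.

\begin{proposition}\label{prop:master}
There are constants $c_0\in(0,1/2)$ and $C_0>1$, depending only on $A$ and $\oY$, with the following property. Let $n\ge4$ and $\kappa:=h/\eps^2$. If $\kappa\le c_0L$ and $\eps\ell K^\gamma\le c_0$, then for every law in $\cP_\gamma$,
\begin{equation}\label{eq:master}
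\bE\big|\wt C_n-C_n^c\big|\le C_0e^{-K}+\frac{C_0^m e^{C_0\kappa}}{\sqrt n}\bigg\{\Big(\frac\kappa m\Big)^m+\frac{\eps^{1-\oY/2}}{\sqrt\kappa}+\frac{L}{\kappa\sqrt n}\bigg\}.
\end{equation}
\end{proposition}

For comparison, we first record what a first-order expansion permits. When $h=1/n$, efficiency for all $Y<2$ was already obtained in \cite{Mies} by another method.

\begin{proposition}\label{prop:first}
Suppose that $nh^2\to0$, and take $m=8$, $\ell=1$ and $\eps^2=h/\kappa$ with $\kappa=(nh^2)^{1/4}\vee L^{-1}$. Then $\sup_{\cP_*}\sqrt n\,\bE|\wt C_n-C_n^c|\to0$. If instead $nh^2/L^2\to\infty$, then $\sqrt n\,r_n(h,\cP_*)\to\infty$.
\end{proposition}

We now state the main theorem. Recall that
\[
h_n^*=\frac{(\log\log n)^3}{(\log n)^{2+2\gamma}} .
\]

\begin{theorem}\label{thm:frontier}
Let $\gamma\ge0$. There are constants $0<c_*<C_*<\infty$ such that the following hold.
\begin{itemize}
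\item[(a)] Suppose that $1/n\le h\le c_*h_n^*$. Take
\begin{equation}\label{eq:tuning}
m=\lfloor c_1\log(1/h)\rfloor,\qquad \ell=\lceil L/m\rceil,\qquad \eps^2=e^2C_0\,h/m,
\end{equation}
where $c_1>0$ is a sufficiently small constant depending only on $A$ and $\oY$. Then $\sup_{\cP_\gamma}\sqrt n\,\bE|\wt C_n-C_n^c|\to0$. In particular, for every law in $\cP_\gamma$,
\[
\sqrt n\,\big(\wt C_n-\sigma^2\big)\toDist\cN(0,2\sigma^4).
\]
\item[(b)] Suppose that $C_*h_n^*\le h\le1$. Then $\sqrt n\,r_n(h,\cP_\gamma)\to\infty$. Hence no estimator is $\sqrt n$-consistent uniformly over $\cP_\gamma$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:tuning}
The choice \eqref{eq:tuning} does not involve $\gamma$, so one estimator reaches the critical order for all $\gamma$ simultaneously. Under the slightly stronger condition $h=O(L^{-2-2\gamma})$, knowledge of $A$ is not needed either. Part (a) then holds with $\eps=\sqrt h$, $m=\lceil\sqrt{\log(1/h)}\,\rceil$ and $\ell=\lceil L/m\rceil$. Indeed, $\kappa=1$, $\eps\ell K^\gamma=O(1/m)$ and $C_0^m=h^{-o(1)}$, so \eqref{eq:master} is $o(n^{-1/2})$. In both cases $\sqrt{n/2}\,(\wt C_n-\sigma^2)/\wt C_n\toDist\cN(0,1)$ when $\sigma^2>0$.
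\end{remark}

The next theorem gives the cost of sampling more slowly. Set
\[
M:=(hL^{2+2\gamma})^{1/3}\qquad\text{and, for }\gamma>0,\qquad N:=(L/h)^{1/(2\gamma)} .
\]

\begin{theorem}\label{thm:rates}
Let $\gamma\ge0$. For all large $n$ and all $h\in[C_*h_n^*,1]$,
\begin{equation}\label{eq:rateM}
n^{-1/2}e^{c(M\wedge L)}\le r_n(h,\cP_\gamma)\le n^{-1/2}e^{CM}.
\end{equation}
If $\gamma>0$, then also
\begin{equation}\label{eq:rateN}
e^{-CN}\le r_n(h,\cP_\gamma)\le e^{-c(N\wedge L)} .
\end{equation}
\end{theorem}

Each of the inequalities $M\le L$ and $N\ge L$ is equivalent to $h\le L^{1-2\gamma}$. So for every $h$, one of these two pairs of bounds matches up to the constants $c,C$. Taking $h$ constant gives the following.

\begin{corollary}\label{cor:fixed}
Fix $h\in(0,1]$. With constants that may depend on $h$, for all large $n$:
\begin{itemize}
\item[(a)] if $0\le\gamma<1/2$, then $r_n(h,\cP_\gamma)=n^{-1/2}\exp\{\Theta(L^{(2+2\gamma)/3})\}=n^{-1/2+o(1)}$;
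\item[(b)] if $\gamma=1/2$, then $n^{-1/2+c}\le r_n(h,\cP_\gamma)\le n^{-c}$;
\item[(c)] if $\gamma>1/2$, then $r_n(h,\cP_\gamma)=\exp\{-\Theta(L^{1/(2\gamma)})\}$.
\end{itemize}
\end{corollary}

\begin{remark}
All lower bounds are proved for symmetric jumps, zero drift and a known index. They hold for any fixed $Y\in(1,\oY]$, with constants that depend on $Y$. The obstruction is therefore the unknown tempering function alone.
\end{remark}

\section{CGMY processes and other examples}\label{sec:examples}

In each example below, $A$ is taken sufficiently large.

\paragraph{Exponential tempering.} The CGMY model \cite{CGMY} has $q(x)=a(e^{-\lambda_+x}+e^{-\lambda_-x})$. More generally, the tempered stable processes of Rosi\'nski \cite{Rosinski} have $q(x)=\int e^{-\lambda x}Q(d\lambda)$ for a nonzero finite measure $Q$. By \eqref{eq:deriv}, such a process lies in $\cP_\gamma$ if $\int\lambda^jQ(d\lambda)\le A^{j+1}(j!)^\gamma$ for all $j$. If $Q$ is unknown but has bounded support, then $\gamma=0$. The estimator is then efficient with $h=(\log n)^{-2}$, and at a fixed frequency its error is at most $n^{-1/2}\exp\{C(\log n)^{2/3}\}$.

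\paragraph{Gaussian tempering.} If $q(x)=ae^{-\lambda x^2}$, or if $q$ is a mixture of such functions over bounded $\lambda$, then \eqref{eq:deriv} holds with $\gamma=1/2$. Efficiency holds with $h=(\log n)^{-3}$, and a polynomial rate is available at a fixed frequency.

\paragraph{Local conditions.} For $\gamma\ge1$, Assumption \ref{ass:gevrey} restricts a bounded $q$ only near zero. Indeed, if \eqref{eq:gevrey} holds on some interval $(0,x_0]$, then it holds on $(0,\infty)$ with a larger $A$, because $(j!)^{\gamma-1}$ is nondecreasing. Thus $\gamma=1$ covers every bounded Borel $q$ that equals a convergent power series, with positive constant term, near zero. Truncated stable processes are an example. The critical spacing for this class is $(\log\log n)^3/(\log n)^4$.

\paragraph{Limitations.} The expansion \eqref{eq:gevrey} contains integer powers only. Adding compound Poisson jumps whose density is positive at zero introduces a term $x^{1+Y}$, and for such models we prove only Proposition \ref{prop:first}. We do not treat stochastic volatility, and we do not identify the constants $c_*$ and $C_*$. The constants in our construction have not been optimized, and we make no claim about finite-sample performance.

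\appendix

\section{Proofs for main theorems}

\begin{proof}[Proof of Proposition \ref{prop:master}]
Let
\[
\mathcal R:=\max_{\eps'\in\{\eps,2\eps\}}\ \sup_{y\in[1,\oY]}\big|\wh C_n(\eps',y)-C_n^c-B(\eps',y)\big| .
\]
Compare the criterion in \eqref{eq:estimator} at $\wh Y_n$ and at $Y$. By \eqref{eq:bias1},
\[
|B(2\eps,\wh Y_n)-B(\eps,\wh Y_n)|\le|B(2\eps,Y)-B(\eps,Y)|+4\mathcal R\le2e^{-K}+4\mathcal R .
\]
Then \eqref{eq:bias2} gives $|B(\eps,\wh Y_n)|\le C(e^{-K}+\mathcal R)$, and so $|\wt C_n-C_n^c|\le C(e^{-K}+\mathcal R)$. It remains to bound $\bE\mathcal R$ by Proposition \ref{prop:noise}, applied at $\eps$ and at $2\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:first}]
By the last statement of Proposition \ref{prop:bias}, the preceding proof gives \eqref{eq:master} on $\cP_*$ for large $n$, with $C\eps^2$ in place of $C_0e^{-K}$. We have $\sqrt n\,\eps^2\le(nh^2)^{1/4}\to0$. The expression in braces tends to zero because $\kappa\to0$, $\kappa\ge1/L$ and $\eps^2\le hL=o(n^{-1/2}L)$. The lower bound follows from Proposition \ref{prop:lower2}.
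\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frontier}]
(a) With \eqref{eq:tuning}, $\kappa=m/(e^2C_0)$. Hence
\[
C_0^me^{C_0\kappa}\le(eC_0)^m,\qquad C_0^me^{C_0\kappa}(\kappa/m)^m\le e^{-m}.
\]
Choose $c_1\le c_0$ so small that $(eC_0)^m\le h^{-(2-\oY)/8}$. Since $h\ge1/n$, we have $\kappa\le m\le c_0L$. It follows that $\ell\le2L/m$ and $L\le K\le2L$.

For large $n$, the condition $h\le c_*h_n^*$ gives $\log(1/h)\ge\log L$. Thus $m\ge\frac12c_1\log L$, $\kappa\ge1$ and $\eps\le\sqrt h$. Moreover,
\[
(\eps\ell K^\gamma)^2\le C\,\frac{hL^{2+2\gamma}}{m^3}\le Cc_* ,
\]
which is at most $c_0^2$ if $c_*$ is small. Proposition \ref{prop:master} now yields
\[
\sqrt n\,\bE|\wt C_n-C_n^c|\le C_0n^{-1/2}+e^{-m}+h^{(2-\oY)/8}+n^{-3/8}L\longrightarrow0 .
\]

(b) The condition $h\ge C_*h_n^*$ means that $M\ge C_*^{1/3}\log L$. Take $C_*=C_1^3$, with $C_1$ as in Proposition \ref{prop:lower1}, and apply that proposition.
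\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
The lower bounds are Propositions \ref{prop:lower1} and \ref{prop:lower2}. For the upper bounds we use Markov's inequality and $\bE|C_n^c-\sigma^2|\le Cn^{-1/2}$.

For \eqref{eq:rateM}, let $m=\lceil C'M\rceil$ with $C'$ large. If $m>c_0L$, then $M\ge cL$ and the bound follows from $r_n\le A$. Otherwise take $\kappa=m$ and $\ell=\lceil L/m\rceil$. Then $L\le K\le2L$ and
\[
\eps\ell K^\gamma\le2^{1+\gamma}(M/m)^{3/2}\le c_0 .
\]
The right-hand side of \eqref{eq:master} is at most $C^mn^{-1/2}$, as required.

For \eqref{eq:rateN}, take $\kappa=c'L$, $\ell=1$ and $K=m=\lfloor c''(N\wedge L)\rfloor$. Then $m\to\infty$ and $\eps\ell K^\gamma\le(c'')^\gamma/\sqrt{c'}$. Also $(\kappa/m)^m\le e^\kappa$. Choose first $c'$ and then $c''\le1/4$ small. Proposition \ref{prop:master} applies and gives the bound $C_0e^{-K}+n^{-1/4}\le Ce^{-K}$.
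\end{proof}

\section{Key auxiliary results}

The first result describes the bias for every trial index.

\begin{proposition}\label{prop:bias}
There are $c_0,C>0$, depending only on $A$ and $\oY$, such that if $\eps\ell K^\gamma\le c_0$, then for every law in $\cP_\gamma$ and every $y\in[1,\oY]$,
\begin{gather}
|B(\eps,Y)|\vee|B(2\eps,Y)|\le e^{-K},\label{eq:bias1}\\
|B(\eps,y)|\le C\big(|B(2\eps,y)-B(\eps,y)|+e^{-K}\big).\label{eq:bias2}
\end{gather}
If $m=8$, $\ell=1$ and $\eps\le c_0$, the same holds on $\cP_*$ with $C\eps^2$ in place of $e^{-K}$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:gevrey} with $k=K-4\ge K/2$. By Lemma \ref{lem:kernel}(a), and since $(K\ell)^3\le K^6\le C^k$,
\[
\int_0^\infty|g_y(x)|\,x^{1-Y+k}dx\le(CK\ell)^k .
\]
We also have $(k!)^{\gamma-1}\le K^{\gamma k}(2e/K)^k$. The Taylor remainder therefore contributes at most $(C\eps\ell K^\gamma)^k$ to $|B(\eps,y)|$. For small $c_0$ this is at most $e^{-K}$.

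Put $\theta=Y-y\in(-1,1)$. We evaluate the polynomial part by Lemma \ref{lem:kernel}(c) and the identity $1/\Gamma(\theta-j)=(\theta-1)\cdots(\theta-j)/\Gamma(\theta)$. This gives
\begin{equation}\label{eq:biasexp}
\Big|B(\eps,y)-\frac{\Gamma(2-y)}{\Gamma(\theta)}\,\eps^{2-Y}\big\{a_0\mu(2-Y)+S(\eps,y)\big\}\Big|\le e^{-K},
\end{equation}
where
\[
S(\eps,y):=\sum_{j=1}^{k-1}a_j\,(\theta-1)\cdots(\theta-j)\,\mu(2-Y+j)\,\eps^j .
\]
The same holds at $2\eps$. Since $1/\Gamma(0)=0$, we obtain \eqref{eq:bias1}.

The $j$-th term of $S$ is bounded in absolute value by
\[
A^{j+1}(j!)^{\gamma-1}(j+1)!\,(C\ell\eps)^j\le(C\eps\ell K^\gamma)^j,
\]
whereas $a_0\mu(2-Y)\ge1/(2A)$. Fix $\eta\in(0,1)$ with $2^{2-\oY}(1-\eta)>1+\eta$. For small $c_0$, both $|S(\eps,y)|$ and $|S(2\eps,y)|$ are at most $\eta a_0\mu(2-Y)$. With $\Lambda:=|\Gamma(2-y)/\Gamma(\theta)|\,\eps^{2-Y}a_0\mu(2-Y)$, it follows that
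\begin{align*}
|B(\eps,y)|&\le(1+\eta)\Lambda+e^{-K},\\
|B(2\eps,y)-B(\eps,y)|&\ge\big\{2^{2-\oY}(1-\eta)-(1+\eta)\big\}\Lambda-2e^{-K}.
\end{align*}
This proves \eqref{eq:bias2}.

On $\cP_*$, keep only the terms $j=0,1$. By Lemma \ref{lem:kernel}(a), $x^2|g_y(x/\eps)|\le C\min(\eps^2,\eps^4x^{-2})$. Using the first bound on $(0,1]$ and the second on $(1,\infty)$,
\[
\int_0^\infty|g_y(x/\eps)|\,x^{1-Y}|q(x)-a_0-a_1x|\,dx\le C\eps^2 .
\]
The rest of the argument is unchanged.
\end{proof}

The second result controls the stochastic error.

\begin{proposition}\label{prop:noise}
Assume \eqref{eq:basic}. There are $c_0,C>0$, depending only on $A$ and $\oY$, such that if $n\ge4$, $\eps\le1$ and $\kappa=h/\eps^2\le c_0L$, then
\[
\bE\sup_{y\in[1,\oY]}\big|\wh C_n(\eps,y)-C_n^c-B(\eps,y)\big|\le\frac{C^me^{C\kappa}}{\sqrt n}\bigg\{\Big(\frac\kappa m\Big)^m+\frac{\eps^{1-\oY/2}}{\sqrt\kappa}+\frac L{\kappa\sqrt n}\bigg\}.
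\]
\end{proposition}

\begin{proof}
Let $0\le u\le1/\eps$. Write $\varphi$ and $\varphi_J$ for the characteristic functions of $X_h$ and $J_h$, and let $\Psi_J(u)=\Psi(u)-\sigma^2u^2/2$. Since $q\le A$, we have $\Psi_J(u)\le Cu^Y$. Hence
\[
h\Psi_J(u)\le C\kappa\eps^{2-\oY},\qquad h\Psi(u)\le C\kappa .
\]
For small $c_0$, $|\varphi(u)|=e^{-h\Psi(u)}\ge n^{-1/2}\ge2/n$.

\medskip\noindent\textbf{Step 1.} Let $Z(u):=n^{-1}\sum_je^{iu\Delta_jX}/\varphi(u)-1$, so that $\bE|Z(u)|^2\le e^{C\kappa}/n$. If $|Z|\le1/2$, then $h(\wh\Psi_n-\Psi)=-\log|1+Z|$. In every case $h|\wh\Psi_n-\Psi|\le L$. Therefore
\[
h(\wh\Psi_n-\Psi)=-\re Z+R_1,\qquad|R_1|\le CL|Z|^2,\qquad\bE|R_1(u)|\le CLe^{C\kappa}/n .
\]

\medskip\noindent\textbf{Step 2.} Let $v=\sigma^2h$ and $e_j(u)=\exp(iu\sigma\Delta_jW+vu^2/2)$. Then $Z=Z^c+R_2$, where
\[
Z^c(u):=\frac1n\sum_je_j(u)-1,\qquad R_2(u):=\frac1n\sum_je_j(u)\Big(\frac{e^{iu\Delta_jJ}}{\varphi_J(u)}-1\Big).
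\]
By the independence of $W$ and $J$, the summands of $R_2$ are centered, and
\[
\bE|R_2(u)|^2=n^{-1}e^{vu^2}\big(e^{2h\Psi_J(u)}-1\big)\le Cn^{-1}e^{C\kappa}\kappa\,\eps^{2-\oY}.
\]

\medskip\noindent\textbf{Step 3.} Let $\xi_k=n^{-1}\sum_j\mathrm{He}_{2k}(\Delta_jW/\sqrt h)$, where $\mathrm{He}_k$ are the monic Hermite polynomials for the standard normal law. The $\xi_k$ are orthogonal, $\bE\xi_k^2=(2k)!/n$ for $k\ge1$, and $C_n^c=\sigma^2(1+\xi_1)$. The Hermite generating function gives
\[
\re Z^c(u)=\sum_{k=1}^m\frac{(-vu^2)^k}{(2k)!}\,\xi_k+R_3(u).
\]
Since $vu^2\le A\kappa$,
\[
\bE R_3(u)^2\le\frac1n\sum_{k>m}\frac{(A\kappa)^{2k}}{(2k)!}\le\frac{e^{A\kappa}(A\kappa)^2}{n}\Big(\frac{eA\kappa}{2m}\Big)^{2m}.
\]

We now integrate against $w_y$. By Lemma \ref{lem:kernel}(b), the term $k=1$ contributes exactly $\sigma^2\xi_1$ for every $y$, and the terms $2\le k\le m$ contribute zero. As $|w_y|\le C^m$ and $\eps^2/h=1/\kappa$,
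\[
\sup_y\big|\wh C_n(\eps,y)-C_n^c-B(\eps,y)\big|\le\frac{C^m}{\kappa}\int_0^1\big(|R_1|+|R_2|+|R_3|\big)(u/\eps)\,du .
\]
Taking expectations completes the proof.
\end{proof}

We turn to the lower bounds. Fix $Y\in(1,\oY]$, on which the constants may now depend. Given a bounded function $\chi$ on $[0,\infty)$, let $\bP_t$ be the law of the symmetric L\'evy process with index $Y$ and
\begin{equation}\label{eq:path}
\sigma^2=1+t,\qquad q=1-t\chi .
\end{equation}
We use only values $t\in[0,1]$ with $t\|\chi\|_\infty\le1/2$. The characteristic function of $X_h$ under $\bP_t$ is $\exp\{-h\Psi_0-thD\}$, where $\Psi_0$ is the exponent under $\bP_0$ and
\begin{equation}\label{eq:D}
D(u):=\frac{u^2}2-\int_0^\infty(1-\cos ux)\,\chi(x)\,x^{-1-Y}dx .
\end{equation}
Since $A\ge2$, condition \eqref{eq:deriv} shows that $\bP_t\in\cP_\gamma$ if
\begin{equation}\label{eq:member}
t\,\|\chi^{(j)}\|_\infty\le2^{j-1}(j!)^\gamma\qquad\text{for all }j\ge0 .
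\end{equation}

\begin{proposition}\label{prop:lower1}
Let $\gamma\ge0$. There are $c,C_1>0$ such that, for all large $n$ and all $h\le1$ with $M\ge C_1\log L$,
\[
r_n(h,\cP_\gamma)\ge n^{-1/2}e^{c(M\wedge L)} .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} For a small constant $c_2>0$, set
\[
K_0=\frac{L}{16+8\gamma},\qquad m=\lfloor c_2(M\wedge L)\rfloor,\qquad\ell=\lfloor K_0/m\rfloor,\qquad K=m\ell,\qquad\lambda=K^\gamma .
\]
Then $\ell\ge4$ and $K_0/2\le K\le K_0$. With $C$ independent of $c_2$,
\begin{equation}\label{eq:small}
\frac1\ell\le Cc_2,\qquad\frac{\sqrt{m/h}}{\ell\lambda}=\frac{m^{3/2}}{\sqrt h\,K^{1+\gamma}}\le Cc_2^{3/2}.
\end{equation}
Let $\chi$ be the function of Lemma \ref{lem:edge}. Since $K^j\le e^Kj!$, we have $\lambda^j\le e^{\gamma K}(j!)^\gamma$. Also $4\lambda\le e^{(1+\gamma)K}$. Hence \eqref{eq:member} holds for $t\le e^{-(4+2\gamma)K}$, and in particular for $t\le n^{-1/4}$.

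\medskip\noindent\textbf{Step 2.} Let $f$ be the inverse Fourier transform of $D(u)e^{-hu^2/2}$. We move the line of integration to $\im u=\pm1/\ell$ and use \eqref{eq:Dbound}, together with
\[
\sup_{u\in\bR}(1+|u|/\lambda)^me^{-hu^2/4}\le C^m\big(1+\sqrt{m/h}/\lambda\big)^m,\qquad\int_\bR(1+|u|)^3e^{-hu^2/4}du\le Ch^{-2}.
\]
This gives
\[
|f(x)|\le CKh^{-2}\bigg(\frac{C(1+\sqrt{m/h}/\lambda)}{\ell}\bigg)^me^{-|x|/\ell}.
\]
By \eqref{eq:small}, the $m$-th power is at most $e^{-m}$ if $c_2$ is small. Moreover, $e^{-|x|/\ell}\le C\ell^3(1+|x|)^{-3}$. Since $M\ge1$, we have $h\ge L^{-2-2\gamma}$, and so $K\ell^3h^{-2}\le L^{8+4\gamma}$. This is at most $e^{m/4}$ if $C_1$ is large. Thus
\begin{equation}\label{eq:fbound}
|f(x)|\le Ce^{-3m/4}(1+|x|)^{-3}.
\end{equation}

\medskip\noindent\textbf{Step 3.} Let $\phi_h$ be the $\cN(0,h)$ density. Let $s_h$ be the density at time $h$ of the symmetric stable process with $q\equiv1/2$. Under $\bP_t$ we have $\sigma^2\ge1$ and $q\ge1/2$. The density of $X_h$ therefore factorizes as $p_t=\phi_h*s_h*\pi_t$ for some probability measure $\pi_t$. Differentiating the Fourier inversion formula gives
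\[
\partial_tp_t=-h\,f*s_h*\pi_t .
\]
By \eqref{eq:stable}, \eqref{eq:fbound} and $h\le1$,
\[
|f*s_h(x)|\le Ce^{-3m/4}(1+|x|)^{-1-Y},\qquad\phi_h*s_h(x)\ge c\,h\,(1+|x|)^{-1-Y}.
\]
Convolving with $\pi_t$, we obtain $|\partial_tp_t|\le Ce^{-3m/4}p_t$ on $\bR$.

Take $\delta=n^{-1/2}e^{m/2}$, which is at most $n^{-1/4}$. Then $|\log(p_\delta/p_0)|\le Cn^{-1/2}e^{-m/4}$. The $\chi^2$-divergence of one increment is thus $o(1/n)$, so the total variation distance between the two laws of the sample tends to zero. The two-point bound gives $r_n(h,\cP_\gamma)\ge\delta/2$.
\end{proof}

\begin{proposition}\label{prop:lower2}
For all large $n$ and all $h\in[1/n,1]$, we have $r_n(h,\cP_*)\ge c\,h/L$. If $\gamma>0$, we also have $r_n(h,\cP_\gamma)\ge e^{-CN}$.
\end{proposition}

\begin{proof}
Let $\chi_0(x):=a\int_{-1}^1\cos(vx)(1-v^2)^{(1-Y)/2}dv$, with $a>0$ to be chosen. For a constant $c_Y>0$,
\[
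\int_0^\infty(1-\cos ux)\cos(vx)\,x^{-1-Y}dx=c_Y\Big(\tfrac12|u+v|^Y+\tfrac12|u-v|^Y-|v|^Y\Big).
\]
By \eqref{eq:PS}, the even function $u\mapsto\int_0^\infty(1-\cos ux)\chi_0(x)x^{-1-Y}dx$ therefore has a constant positive second derivative on $(-1,1)$. It vanishes at zero. Choose $a$ so that it equals $u^2/2$ on $[-1,1]$.

Let $U=\sqrt{8L/h}$, and use $\chi(x)=U^{2-Y}\chi_0(Ux)$ in \eqref{eq:path}. Then $D=0$ on $[-U,U]$ and $\|\chi^{(j)}\|_\infty\le CU^{2-Y+j}$. The characteristic functions of $X_h$ under $\bP_0$ and $\bP_\delta$ agree on $[-U,U]$, and both lie between $0$ and $e^{-hu^2/2}$. Hence
\[
\|p_\delta-p_0\|_\infty\le\int_U^\infty e^{-hu^2/2}du\le n^{-3}.
\]
Under either law, $\bP(|X_h|>n)\le n\int_0^{2/n}h\Psi(u)\,du\le Cn^{-Y}$. Thus $\|p_\delta-p_0\|_{L^1}=o(1/n)$, and the two-point bound applies.

It remains to choose $\delta$. Since $|\chi_0(x)-\chi_0(0)|\le C(x^2\wedge1)$, we have $\int_0^1|\chi(x)-\chi(0)|x^{-1-Y}dx\le CU^2$. So $\bP_\delta\in\cP_*$ for $\delta=cU^{-2}$. For $\gamma>0$ we have $U^j\le\exp(\gamma U^{1/\gamma})(j!)^\gamma$. So \eqref{eq:member} holds for $\delta=cU^{-1}\exp(-\gamma U^{1/\gamma})$, which is at least $e^{-CN}$.
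\end{proof}

\section{Technical lemmas}

The first lemma collects the properties of the kernel. The first bound in (a) and the bound in (b) do not depend on $\ell$. This is what keeps the variance under control as the number of vanishing moments grows.

\begin{lemma}\label{lem:kernel}
Let $m\ge8$, $\ell\ge1$, $K=m\ell$, $y\in[1,\oY]$ and $\alpha=2-y$. The following hold with $C$ depending only on $\oY$.
\begin{itemize}
\item[(a)] $|g_y(x)|\le C^m(1+|x|)^{-4}$ for $x\in\bR$, and $|g_y(x)|\le(CK\ell)^{K-1}x^{2-K}$ for $x\ge1$.
\item[(b)] The function $w_y(u)$ is continuous in $(y,u)$, $|w_y|\le C^m$, and
\[
x^2g_y(x)=\int_0^1(1-\cos ux)\,w_y(u)\,du .
\]
Moreover, $\int_0^1u^2w_y(u)\,du=2$, and $\int_0^1u^{2k}w_y(u)\,du=0$ for $2\le k\le m$.
\item[(c)] There is a function $\mu$, not depending on $y$, such that
\begin{equation}\label{eq:mellin}
\int_0^\infty g_y(x)\,x^{z-1}dx=\frac{\Gamma(\alpha)}{\Gamma(\alpha-z)}\,\mu(z),\qquad0<z<K-2 .
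\end{equation}
For $0<z\le1$ and $1\le j\le K-4$, we have $\mu(z)\ge1/2$ and $0\le\mu(z+j)\le(C\ell)^j$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: the function $G$.} For $s\notin[-i,i]$, the number $1+s^{-2}$ is not in $(-\infty,0]$, so $\re\rho(s)>0$. For $a\ge1$ we have $|a+\rho|^2\ge a^2+|1+s^{-2}|$, and hence $|a+\rho|\ge a\vee|s|^{-1}$. Therefore
\[
|E(s)|\le2e\,(1\wedge|s|)\,(1\wedge\ell|s|)^\ell .
\]
Since $|I(t)|\le(C|t|)^m$ for $|t|\le2e$,
\begin{equation}\label{eq:Gbound}
|G(s)|\le C^m(1\wedge|s|)^m(1\wedge\ell|s|)^K,\qquad s\notin[-i,i].
\end{equation}
Cauchy's inequality gives $|d_j|\le C^m$. At infinity $1-E(s)=O(s^{-2})$, and $1-I(t)$ is divisible by $(1-t)^m$. Hence $d_0=1$ and $d_1=\dots=d_{m-1}=0$. As $\Gamma(\alpha+2j)/\Gamma(\alpha)\ge\alpha(2j-1)!$ for $j\ge1$, the function $g_y$ is entire, and
\begin{equation}\label{eq:type}
|g_y(z)|\le C^m(1+|z|)e^{|z|},\qquad g_y(z)=1+O(z^{2m})\quad(z\to0).
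\end{equation}

\medskip\noindent\textbf{Step 2: proof of (a).} Let $V(z):=\bE(\tau^{1-\alpha}e^{z\tau})$. The derivative of a uniform density on an interval of length $d$ is a measure of total variation $2/d$. So the $j$-th derivative of the density of $\tau$ has total variation at most $40^j$ for $j\le5$, and at most $(8K)^j$ for $j\le K$. The $j$-th derivative of $t^{1-\alpha}$ is bounded by $2^jj!$ on $[1/2,1]$. Leibniz's rule and integration by parts give, for $\re z\ge0$,
\begin{equation}\label{eq:V}
|V(z)|\le e^{\re z}\min\big\{(50/|z|)^5,\ (10K/|z|)^{K-1}\big\}.
\end{equation}

For $x,a>0$, we have
\[
\frac1{2\pi i}\int_{\re s=2}e^{s\tau x}s^{-a}ds=\frac{(\tau x)^{a-1}}{\Gamma(a)},
\]
and the improper integral converges uniformly in $\tau\in[1/2,1]$. Take $a=\alpha+2j$, multiply by $d_j\tau^{1-\alpha}$, take expectations and sum over $j$. This yields
\[
\frac{x^{\alpha-1}g_y(x)}{\Gamma(\alpha)}=\frac1{2\pi i}\int_{\re s=2}V(sx)\,s^{-\alpha}G(s)\,ds .
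\]
Let $x\ge1$. By \eqref{eq:Gbound} and \eqref{eq:V}, we may move the line to $\re s=1/x$. Since $\alpha\le1$ and $m\ge8$, \eqref{eq:Gbound} gives
\[
|s|^{-\alpha-5}|G(s)|\le C^m(1\wedge|s|^{-5}),\qquad|s|^{-\alpha-K+1}|G(s)|\le C^m(\ell\wedge|s|^{-1})^{\alpha+K-1}.
\]
The integrals of these two bounds along the line are at most $C^m$ and $C^m\ell^{K-1}$, respectively. Combining them with the two bounds in \eqref{eq:V}, and using $x^{1-\alpha}\le x$, proves (a) for $x\ge1$. The remaining values of $x$ are covered by \eqref{eq:type} and evenness.

\medskip\noindent\textbf{Step 3: proof of (b).} The function $x^2g_y(x)$ is even, entire of exponential type at most one, and bounded on $\bR$ by $C^m(1+|x|)^{-2}$. This bound gives $|w_y|\le C^m$ and the continuity of $w_y$. By the Paley--Wiener theorem, $w_y$ vanishes outside $[-1,1]$. Fourier inversion gives $x^2g_y(x)=-\int_0^1w_y(u)\cos(ux)\,du$. Subtracting the value at $x=0$ gives the stated representation. The moment identities follow by comparing Taylor coefficients with \eqref{eq:type}.

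\medskip\noindent\textbf{Step 4: proof of (c).} Let $H(s):=\bE\,G(s/\tau)$ and $\mu(z):=\int_0^\infty H(s)s^{-z-1}ds$. Termwise integration for $s>1$, followed by analytic continuation, gives
\[
\int_0^\infty e^{-sx}x^{\alpha-1}g_y(x)\,dx=\Gamma(\alpha)\,s^{-\alpha}H(s),\qquad s>0 .
\]
Multiplying by $s^{\alpha-z-1}$ and integrating over $s>0$ proves \eqref{eq:mellin} for $0<z<\alpha$. By (a) and \eqref{eq:Gbound}, both sides of \eqref{eq:mellin} are holomorphic in $0<\re z<K-2$. The identity therefore holds on this strip.

On $(0,\infty)$, the function $E$ increases from $0$ to $1$, and $E(1)\ge2e^{1-\sqrt2}/(1+\sqrt2)>1/2$. The polynomial $I$ is a binomial tail probability. It increases from $0$ to $1$ on $[0,1]$, and $I(1/2)=1/2$. Thus $0\le H\le1$ on $(0,\infty)$ and $H\ge1/2$ on $[1,\infty)$. This gives $\mu(z)\ge1/2$ for $0<z\le1$.

Finally, by \eqref{eq:Gbound} there is an absolute constant $s_0\in(0,1)$ such that $H(s)\le(s/s_0)^2(2\ell s)^j$ for $s\le s_0$ and $j\le K$. Splitting the integral at $s_0$, we get
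\[
\mu(z+j)\le(2\ell)^js_0^{-1}+s_0^{-j-1}\le(C\ell)^j .\qedhere
\]
\end{proof}

The second lemma constructs the perturbation used in Proposition \ref{prop:lower1}.

\begin{lemma}\label{lem:edge}
Let $1<Y<2$ and $\lambda\ge1$. Let $m\ge1$ and $\ell\ge4$ be integers, and let $K=m\ell$. There is a real function $\chi\in C^\infty[0,\infty)$ with
\[
\|\chi^{(j)}\|_\infty\le e^{3K}(2\lambda)^{j+1}\qquad\text{for all }j\ge0,
\]
such that the function $D$ of \eqref{eq:D} is holomorphic in $|\im u|<1$ and satisfies
\begin{equation}\label{eq:Dbound}
|D(u)|\le CK(1+|u|)^3\Big(\frac{C(1+|u|/\lambda)}{\ell}\Big)^m,\qquad|\im u|\le1/\ell .
\end{equation}
Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\alpha=2-Y$, and define
\[
P(w):=\Big(\frac1\ell\sum_{i=0}^{\ell-1}(1-w)^i\Big)^m=\sum_{k=0}^KP_kw^k,\qquad\varsigma:=\int_0^1P(w)w^{\alpha-1}dw .
\]
The polynomial $P$ is a convex combination of the powers $(1-w)^i$ with $i\le K$. Hence $\sum_k|P_k|\le2^K$ and $\varsigma\ge1/(K+1)$. Set
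\[
\chi(x):=\frac{(2\lambda)^\alpha}{\varsigma}\,e^{-\lambda x}\sum_{k=0}^K\frac{P_k\,(2\lambda x)^k}{\Gamma(\alpha+k+1)} .
\]
The $j$-th derivative of $e^{-x}x^k/k!$ is a $j$-th difference of Poisson probabilities, so it is bounded by $2^j$ on $[0,\infty)$. Also $\Gamma(\alpha+k+1)\ge k!/2$. Therefore
\[
\|\chi^{(j)}\|_\infty\le2(K+1)4^K(2\lambda)^{j+1}\le e^{3K}(2\lambda)^{j+1}.
\]

For $\re s>-\lambda$, put $z=2\lambda/(s+\lambda)$, so that $\re z>0$. Termwise integration gives
\[
F(s):=\int_0^\infty e^{-sx}x^{\alpha-1}\chi(x)\,dx=\frac1\varsigma\sum_k\frac{P_kz^{\alpha+k}}{\alpha+k}=\frac1\varsigma\int_0^zP(w)w^{\alpha-1}dw .
\]
Consequently $1-F(s)=\varsigma^{-1}\int_z^1P(w)w^{\alpha-1}dw$, where we integrate along the segment.

Let $|\re s|\le1/\ell$. Then $|s+\lambda|\ge3\lambda/4$, so $|z|\le8/3$ and
\[
|1-z|^2=1-\frac{4\lambda\re s}{|s+\lambda|^2}\le1+\frac8\ell .
\]
For $w=1-r+rz$ with $r\in[0,1]$, this gives $|1-w|^\ell\le e^4$. Since $\re z>0$, we also have
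\[
|w|^2\ge(1-r)^2+r^2|z|^2\ge\frac{|z|^2}{1+|z|^2}\ge\frac{|z|^2}9 .
\]
Now $P(w)=\{(1-(1-w)^\ell)/(\ell w)\}^m$ and $1/|z|\le1+|s|/\lambda$. It follows that
\[
|1-F(s)|\le CK(1+|s|)\Big(\frac{C(1+|s|/\lambda)}{\ell}\Big)^m .
\]
Finally, $D(0)=D'(0)=0$ and $D''(u)=1-\frac12\{F(iu)+F(-iu)\}$. Integrating twice along the segment $[0,u]$ gives \eqref{eq:Dbound}.
\end{proof}

\end{document}
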